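# Beyond low rank: binary polynomial optimization and Boolean matrix factorization in bounded VC dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary polynomial optimization asks for a binary maximizer of a polynomial. Del Pia showed that it can be solved in strongly polynomial time when the variables are split into a fixed number of sets and the objective is a sum of a fixed number of products of linear functions of distinct sets. For quadratic objectives, this is a low rank condition. We show that the problem remains strongly polynomial when we add bilinear terms of *arbitrary rank* between sets that share no product, provided that their matrices have bounded nonzero integer entries and bounded VC dimension. As a consequence, we determine the complexity of *rank-$t$ Boolean matrix factorization* on every hereditary class of binary matrices. For every fixed $t$, this NP-hard problem can be solved exactly in polynomial time as soon as any one submatrix is forbidden. The same algorithm solves low rank approximation over GF(2), binary $t$-means, and the Gale–Berlekamp game on all these classes. The corresponding statement for tensors of order three is false, unless P = NP.

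## 1 Introduction

Maximizing a polynomial over the binary points is strongly NP-hard already in degree two [14]. Most known tractable classes restrict the hypergraph of the monomials, and give nothing for dense quadratic instances. Del Pia [8] obtained a dense tractable class by restricting the rank of the coefficients. In this paper we ask how much structure a dense instance really needs. We study the problem

$$
\begin{aligned}
\max_{x^1,\dots,x^s}\quad & \sum_{I\in\mathcal I}\prod_{j\in I}\langle c^{I,j},x^j\rangle+\sum_{1\le i<j\le s}(x^i)^{\mathsf T}Q^{i,j}x^j\\
\text{s.t.}\quad & x^j\in\{0,1\}^{n_j}\qquad\forall j\in[s].
\end{aligned}\tag{FQ}
$$

Here $\mathcal I$ is a family of subsets of $[s]$, possibly with repetitions, and the $c^{I,j}$ are rational vectors. We require that $Q^{i,j}=0$ whenever some $I\in\mathcal I$ contains both $i$ and $j$. The singletons in $\mathcal I$ provide arbitrary linear terms. When all $Q^{i,j}$ vanish, we obtain the *factorized* problem, which is solved in [8] in strongly polynomial time for fixed $s$ and $|\mathcal I|$.

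A set of $d$ columns of a binary matrix is *shattered* if the rows, restricted to these columns, include all $2^d$ binary vectors. The *VC dimension* of the matrix is the largest size of a shattered set in the matrix or in its transpose. Omitting the transpose would give the same classes of bounded dimension [3].

The VC dimension of a real matrix $Q$ is the largest VC dimension of the binary matrices $[Q\ge\theta]$, $\theta\in\mathbb R$, which mark the entries that are at least $\theta$. It is unchanged if we add a constant to all entries or multiply them by a nonzero scalar. A matrix of rank $r$ has VC dimension at most $r+1$, while a matrix of VC dimension one can have full rank.

We call a matrix *$(K,d)$-simple* if it is the zero matrix, or if it has VC dimension at most $d$ and all its entries are nonzero integers in $[-K,K]$. Our main result extends the main theorem of [8].

**Theorem 1.** *Fix $s$, $|\mathcal I|$, $K$, and $d$. Problem FQ can be solved in strongly polynomial time if every $Q^{i,j}$ is $(K,d)$-simple.*

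The geometric approach of [8] does not apply to the new terms, because they do not factor through a space of fixed dimension. Our starting point is that, at an optimal solution, no two large sets of almost indifferent variables can be flipped together at a profit. In bounded VC dimension, this forces almost all interactions between two such sets to have the same sign. One set therefore predicts the optimal values of the other by a majority vote, and this vote can be estimated from a sample of constant size.

We use these votes to halve the number of unknown variables in each of $O(\log n)$ phases, where $n$ is the number of variables. A single phase may need to guess $O(\log n)$ bits, which would give only quasi-polynomial time. We design the phases so that their costs telescope, and $O(\log n)$ bits suffice in total.

Our main application is the *rank-$t$ Boolean matrix factorization problem*. Given a binary matrix $A$, the goal is to find a disjunction of $t$ outer products of binary vectors that differs from $A$ in the fewest entries. It is NP-hard already for $t=1$ [7, 15], and this case is solved in [8] for input matrices of fixed rank. However, a binary matrix of rank $r$ has at most $2^r$ distinct rows, so for binary data the rank assumption is very restrictive.

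A class of binary matrices is *hereditary* if it is closed under deleting and permuting rows and columns. It is *proper* if it does not contain all binary matrices.

**Theorem 2.** *Fix $t\ge1$ and a hereditary class $\mathcal M$ of binary matrices. The rank-$t$ Boolean matrix factorization problem on $\mathcal M$ can be solved in polynomial time if $\mathcal M$ is proper, and it is NP-hard otherwise.*

Proper hereditary classes include the matrices of bounded rank over any field, those of bounded sign rank, those with no all-one submatrix of a given size, and the totally unimodular ones. The next result covers four other NP-hard problems [11, 15, 20]. Throughout, $J$ denotes an all-one matrix.

**Corollary 1.** *Fix $t\geq 1$ and a proper hereditary class $\mathcal M$. For $A\in\mathcal M$, we can find in polynomial time:*

1. *a closest binary matrix, in Hamming distance, of rank at most $t$ over GF(2);*
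2. *a closest binary matrix with at most $t$ distinct columns (binary $t$-means);*
3. *a set of rows and columns whose complementation leaves the fewest ones (the Gale–Berlekamp game);*
4. *the cut norm $\max\{|x^{\mathsf T}(2A-J)y| : x,y\text{ binary}\}$.*

Section 2 shows that the assumptions on the matrices in Theorem 1 cannot be dropped. In Sections 3 and 4, we reduce our problems to listing the *stable* solutions of a labeling problem. Section 5 contains the algorithm and the proofs of the results above, and Section 6 discusses earlier work.

All our algorithms are deterministic. Their exponents are large, and we make no claim of practical efficiency.

## 2 NP-hardness

We use the following observation. If the supports of the rows of a binary matrix, or of its complement, are pairwise equal or disjoint, then its VC dimension is at most one. Indeed, in the first case the patterns $(1,1)$ and $(1,0)$ cannot both occur on two columns or on two rows. The second case is symmetric.

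Let $G$ be a graph. As in [1], define a matrix $Z$ with one column for each node and two rows for each edge $\{u,v\}$, namely $e_u-e_v$ and $e_v-e_u$. Let $m\times n$ be its size. For binary $y$, the maximum of $x^{\mathsf T}Zy$ over binary $x$ is $\sum_{\{u,v\}}|y_u-y_v|$. Hence the maximum over binary $x,y$ is the maximum size $\operatorname{mc}(G)$ of a cut, which is NP-hard to compute [14]. By the observation, $Z$ has VC dimension at most one.

**Proposition 1.** *With $s=2$ and $d=1$, the problem in Theorem 1 becomes strongly NP-hard if we allow any one of the following: (i) zero entries in a nonzero $Q^{1,2}$; (ii) unbounded $K$; (iii) $\{1,2\}\in\mathcal I$ together with $Q^{1,2}\ne0$.*

*Proof.* For (i), take $Q^{1,2}=Z$. For (ii), take $Q^{1,2}=(mn+1)Z+J$, and note that $0\le x^{\mathsf T}Jy\le mn$. For (iii), take $Q^{1,2}=Z+2J$ and the product $\langle-2\cdot\mathbf 1,x\rangle\langle\mathbf 1,y\rangle$. ∎

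The next result explains why the new terms in Problem FQ are quadratic.

**Proposition 2.** *Rank-1 Boolean tensor factorization is NP-hard for binary tensors of order three that consist of two slices, each of VC dimension at most one.*

*Proof.* For a tensor with slices $A^1,A^2$, let $C^i=2A^i-J$. The problem is to maximize $x^{\mathsf T}(z_1C^1+z_2C^2)y$ over binary $x,y,z$. Let $Z^+$ and $Z^-$ be the positive and negative parts of $Z$, and take

$$
C^1=\begin{pmatrix}J&J\\J&J-2Z^-\end{pmatrix},\qquad
C^2=\begin{pmatrix}J&-J\\-J&2Z^+-J\end{pmatrix},
$$

where the top left blocks have order $M=3(m+n)$. Our observation applies to both slices. If $z\ne(1,1)$, the value is at most $(4M/3)^2<2M^2$. If $z=(1,1)$, the maximum is $2M^2+2\operatorname{mc}(G)$. ∎

The hardness in Theorem 2 is known (see [13]). For completeness, we derive it from the case $t=1$.

**Proposition 3.** *Rank-$t$ Boolean matrix factorization is NP-hard for every fixed $t\ge1$.*

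*Proof.* Let the $m\times n$ matrix $A$ be an instance of the NP-hard case $t=1$ [7, 15]. Form a block diagonal matrix from $A$ and $t-1$ all-one blocks of order $mn+1$. Its optimal rank-$t$ error is at most the optimal rank-1 error of $A$, which is at most $mn$.

An optimal solution therefore has an error-free row and an error-free column through each new block. An outer product covering their common entry is supported inside that block. At most one outer product is left to meet $A$, so the two optimal errors are equal. ∎

## 3 Labelings: optimal vs stable

Let $V$ be a set of $n\ge2$ elements, partitioned into $V_1,\dots,V_s$, and let $\Sigma$ be a set of $k\ge2$ labels. Consider

$$
\max_{\sigma\in\Sigma^V}\quad F(\sigma):=\sum_{v\in V}f_v(\sigma_v)+\sum_{i<j}\ \sum_{v\in V_i,\,w\in V_j}f_{vw}(\sigma_v,\sigma_w),\tag{L}
$$

where all functions are integer valued. We put $f_{wv}(b,a)=f_{vw}(a,b)$, and $f_{vw}=0$ if $v$ and $w$ lie in the same set.

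A *move* is a triple $\tau=(i,a,b)$, with $i\in[s]$ and distinct $a,b\in\Sigma$. It stands for changing the label of an element of $V_i$ from $a$ to $b$. We write $V_\tau=V_i$ and $\bar\tau=(i,b,a)$. There are $\mu:=sk(k-1)$ moves.

For moves $\tau=(i,a,b)$ and $\rho=(j,a',b')$, define the $V_i\times V_j$ matrix

$$
D^{\tau\rho}_{vw}:=f_{vw}(b,b')-f_{vw}(b,a')-f_{vw}(a,b')+f_{vw}(a,a').
$$

Then $D^{\rho\tau}=(D^{\tau\rho})^{\mathsf T}$ and $D^{\bar\tau\rho}=-D^{\tau\rho}$. We write $\tau\sim\rho$ if $D^{\tau\rho}\neq0$. The instance is *$(K,d)$-simple* if all these matrices are.

Let $\sigma[v\leftarrow a]$ be the labeling obtained from $\sigma$ by giving $v$ the label $a$. The *loss* of $\tau=(i,a,b)$ at $v\in V_i$ is

$$
g^\sigma_\tau(v):=F(\sigma[v\leftarrow a])-F(\sigma[v\leftarrow b]).
$$

It is defined whatever the label of $v$ is, and $g^\sigma_{\bar\tau}=-g^\sigma_\tau$. Let $X^\sigma_\tau:=\{v\in V_i:\sigma_v=a\}$. For a vector $g$ and a matrix $D$, we denote by $g(S)$ and $D(S,T)$ the sums of their entries over $S$ and over $S\times T$.

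Let $\tau\sim\rho$, $S\subseteq X^\sigma_\tau$, and $T\subseteq X^\sigma_\rho$. Applying $\tau$ to all of $S$ and $\rho$ to all of $T$ changes the objective by

$$
D^{\tau\rho}(S,T)-g^\sigma_\tau(S)-g^\sigma_\rho(T).\tag{1}
$$

This identity also holds for real data. At an optimal solution, (1) is nonpositive. We relax this condition by a constant factor, which leaves room to break ties.

A labeling $\sigma$ of a $(K,d)$-simple instance is *stable* if:

- **(S1)** $g^\sigma_\tau(v)\ge1$ for every move $\tau$ and every $v\in X^\sigma_\tau$;
- **(S2)** $D^{\tau\rho}(S,T)\le K\big(g^\sigma_\tau(S)+g^\sigma_\rho(T)\big)$ for all $\tau\sim\rho$, $S\subseteq X^\sigma_\tau$, and $T\subseteq X^\sigma_\rho$.

To reduce Problem FQ, we replace its factorized part by a rounded gradient. The possible gradients are enumerated with a hyperplane arrangement, as in [8, 17].

**Proposition 4.** *Consider an instance of Problem FQ as in Theorem 1, with $n$ variables. In strongly polynomial time, we can construct a family of $(2K,d)$-simple instances of Problem L such that some optimal solution of Problem FQ is stable in one of them. These instances have the same partition, $\Sigma=\{0,1\}$, and data bounded by $4Kn+1$ in absolute value.*

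*Proof.* Write the objective as $\Phi(x)+Q(x)$, where $\Phi$ is the sum over $\mathcal I$. Let $x^*$ be an optimal solution with the largest number of ones. Put $h=\nabla\Phi(x^*)$ and $z=\nabla Q(x^*)$. Each $z_v$ is an integer with $|z_v|\le Kn$.

Suppose that $x$ differs from $x^*$ in only one set of variables, or in only two sets $i,j$ with $Q^{i,j}\ne0$. Then at most one factor of each product changes, so

$$
\Phi(x)-\Phi(x^*)=\langle h,x-x^*\rangle.\tag{2}
$$

In particular, by the choice of $x^*$, we have $x^*_v=1$ if and only if $h_v+z_v\ge0$. Flipping $x^*_v$ alone loses $\Delta_v:=|h_v+z_v|$.

Let $e_v$ be the integer in $[-2Kn-1,2Kn]$ closest to $\lfloor h_v\rfloor$, and call $v$ *truncated* if $e_v\ne\lfloor h_v\rfloor$. Define

$$
F_e(x):=\sum_v(2e_v+1)x_v+2Q(x).
$$

This instance is $(2K,d)$-simple, since its nonzero matrices $D^{\tau\rho}$ are the $\pm2Q^{i,j}$ and their transposes.

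The number $2(e_v+z_v)+1$ is positive exactly when $x^*_v=1$. So the loss in $F_e$ of flipping $x^*_v$ is $g(v)=|2(e_v+z_v)+1|\ge1$, which proves (S1). If $v$ is truncated, then $g(v)>2Kn$. Otherwise $g(v)\ge\Delta_v$, because $|2\lfloor y\rfloor+1|\ge|y|$ for every real $y$.

For (S2), let $S_0\subseteq S$ and $T_0\subseteq T$ consist of the elements that are not truncated. By (1), (2), and the optimality of $x^*$,

$$
\tfrac12D^{\tau\rho}(S_0,T_0)\le\Delta(S_0)+\Delta(T_0)\le g(S_0)+g(T_0).
$$

Each truncated element $v$ adds at most $2Kn<g(v)$ to $D^{\tau\rho}(S,T)$. Hence $D^{\tau\rho}(S,T)\le2(g(S)+g(T))$, and $x^*$ is stable.

It remains to list the candidates for $e$. The part of $h$ in set $j$ has the form $\sum_{I\ni j}\lambda_{I,j}c^{I,j}$. Thus $h$ is a known linear function of a vector $\lambda$ of dimension at most $s|\mathcal I|$. Consider the hyperplanes $h_v(\lambda)=\theta$, for all integers $\theta\in[-2Kn,2Kn]$ and all $v$ with $h_v\not\equiv0$. The vector $e$ is determined by the face of their arrangement that contains $\lambda$. In fixed dimension, all faces can be listed in strongly polynomial time [9]. We output one instance $F_e$ for each face. ∎

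## 4 Boolean matrix factorization and related problems

Our applications are special cases of the *$P$-matrix approximation problem* (see [13]). Fix $P\in\{0,1\}^{k\times k}$. Given a binary matrix $A$ with row set $V_1$ and column set $V_2$, we seek a labeling $\sigma:V_1\cup V_2\to[k]$ that minimizes the number of pairs $(v,w)$ with $A_{vw}\ne P_{\sigma_v\sigma_w}$. Not every label needs to be used.

For rank-$t$ Boolean matrix factorization, identify $[k]$ with $\{0,1\}^t$ and let $P_{ab}=\bigvee_i a_ib_i$. For rank $t$ over GF(2), let $P_{ab}=\langle a,b\rangle\bmod 2$. For binary $t$-means, take the $2^t\times t$ matrix whose rows are all binary vectors, and repeat columns to make it square. For the Gale–Berlekamp game, let $P$ be the identity of order two.

**Proposition 5.** *If $A$ has VC dimension at most $d$, we can construct in polynomial time a $(2k,d)$-simple instance of Problem L in which some optimal solution of the $P$-matrix approximation problem is stable.*

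*Proof.* The number of mismatches equals $\sum_{v,w}A_{vw}-G(\sigma)$, where

$$
G(\sigma):=\sum_{v\in V_1,\,w\in V_2}(2A_{vw}-1)P_{\sigma_v\sigma_w}.
$$

Let $F(\sigma):=kG(\sigma)+\sum_{v\in V_1\cup V_2}\sigma_v$. Up to transposition, every nonzero $D^{\tau\rho}$ is $\pm k(2A-J)$ or $\pm2k(2A-J)$. So the instance is $(2k,d)$-simple.

Among the maximizers of $G$, let $\sigma$ have the largest sum of labels. Changing the label of an element from $a$ to $b$ decreases $G$ by an integer $\Delta\ge0$, and decreases $F$ by $g=k\Delta+a-b$. If $\Delta=0$, then $a>b$ by the choice of $\sigma$. If $\Delta\ge1$, then $g\ge k\Delta-(k-1)\ge\Delta$. Thus $g\ge\max\{1,\Delta\}$, which gives (S1).

Identity (1), applied to $G$, now gives $D^{\tau\rho}(S,T)/k\le g^\sigma_\tau(S)+g^\sigma_\rho(T)$. This implies (S2). ∎

## 5 Proofs of main results

All our algorithmic results follow from the next theorem. In this section $d\ge1$, the constants in $O(\cdot)$ depend only on $s,k,K$, and logarithms are in base two.

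**Theorem 3.** *Fix $s$, $k$, and $K$. Given $d$ and a $(K,d)$-simple instance of Problem L, we can construct a list of $n^{2^{O(d)}}$ labelings that contains every stable labeling. The running time is $n^{2^{O(d)}}$ times a polynomial in the size of the instance.*

Under the Exponential Time Hypothesis, the exponent cannot be improved to $2^{o(d)}$. Indeed, every matrix with at most $n$ rows and columns has VC dimension at most $\log n$. By Propositions 3 and 5, such an improvement would solve an NP-hard problem in time $2^{n^{o(1)}}$.

### 5.1 Proof of Theorem 3

Fix a stable labeling $\sigma$, unknown to the algorithm, and drop it from the notation $g^\sigma_\tau$ and $X^\sigma_\tau$. For $\alpha>0$, define

$$
M_\tau(\alpha):=\{v\in X_\tau:g_\tau(v)\le\alpha\},\qquad
m_\tau(\alpha):=|M_\tau(\alpha)|,\qquad
\ell_\tau(\alpha):=\max_{\rho\sim\tau}m_\rho(\alpha),
$$

where an empty maximum is zero. Distances between vectors are in the maximum norm, and $\mathbf 1_W$ is the indicator vector of $W$.

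#### 5.1.1 Two tools

We use two classical facts about a family of subsets of a finite set $T$ that has VC dimension at most $d$.

- *Uniform convergence* [21]. There is an integer $q$, polynomial in $d$, $1/\varepsilon$, and $1/\zeta$, with the following property. For $q$ independent samples from any distribution on $T$, with probability at least $1-\zeta$, every set in the family has empirical frequency within $\varepsilon$ of its probability.
- *Packing* [16]. If any two sets in the family differ in at least $\varepsilon|T|$ elements, then the family has at most $e(d+1)(2e/\varepsilon)^d$ members.

Our first lemma approximates the sum of an unknown set of columns. The length of the resulting list depends only on the density of this set in a known superset. Bounding a packing through samples, as we do here, is a standard idea in learning theory (see [5]).

**Lemma 1.** *Let $D$ be a $(K,d)$-simple matrix with at most $n$ rows and columns. Let $U$ be a set of columns, and let $p>0$ and $\varepsilon\in(0,1]$ be rational. For some $q$ polynomial in $d,K,1/\varepsilon$, we can construct a list of at most $2(2+2|U|/p)^q$ vectors such that, for every $W\subseteq U$ with $|W|\le p$, some vector in the list is within $\varepsilon p$ of $D\mathbf 1_W$. The running time is $n^{O(q)}$ times a polynomial in the input size.*

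*Proof.* We may assume $U\ne\emptyset$ and delete all other columns. Let

$$
\mathcal Z:=\Big\{Dz:\ z\in[0,1/p]^U,\ \textstyle\sum_w z_w\le1\Big\}.
$$

This polytope contains all the points $D\mathbf 1_W/p$. Append a zero column $0$ to $D$. Each $z$ above defines a distribution on $U\cup\{0\}$, which gives mass $z_w$ to $w\in U$ and the remaining mass to $0$. The expected column is $Dz$.

The extended matrix equals $-KJ+\sum_{\theta=-K+1}^{K}[D\ge\theta]$. The rows of each of these $2K$ binary matrices form a family of VC dimension at most $d+1$. Apply uniform convergence to each family, with error $\varepsilon/(10K)$ and failure probability $1/(4K)$. Then, with probability at least $1/2$, the mean of $q$ sampled columns is within $\varepsilon/5$ of $Dz$.

Let $\nu$ give mass $1/2$ to $0$ and mass $1/(2|U|)$ to each $w\in U$. Every distribution above is pointwise at most $\kappa\nu$, where $\kappa:=2+2|U|/p$. So, for every $y\in\mathcal Z$, the $q$-tuples with mean within $\varepsilon/5$ of $y$ have $\nu^q$-measure at least $\kappa^{-q}/2$. For points at distance more than $2\varepsilon/5$, these sets of tuples are disjoint. Hence any subset of $\mathcal Z$ with pairwise distances more than $2\varepsilon/5$ has at most $2\kappa^q$ points.

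The algorithm enumerates the means of all $q$-tuples. By linear programming, it keeps those within $\varepsilon/5$ of $\mathcal Z$. Among them, it greedily selects a maximal subset with pairwise distances more than $4\varepsilon/5$. Nearest points of $\mathcal Z$ to the selected means are more than $2\varepsilon/5$ apart, so at most $2\kappa^q$ means are selected. Every point of $\mathcal Z$ is within $\varepsilon/5$ of a kept mean, and hence within $\varepsilon$ of a selected one. We output the selected means, multiplied by $p$. ∎

The second lemma is the majority vote, and it is the only place where we use (S2). We view a set $Y\subseteq V_\tau$, with $\tau=(i,a,b)$, as a prediction of the elements that prefer $a$ to $b$. Its *mistakes* are the elements of $X_\tau\setminus Y$ and of $X_{\bar\tau}\cap Y$. Let

$$
N:=\big\lceil e(d+1)(16e(K+1))^d\big\rceil,\qquad H:=32KN.
$$

**Lemma 2.** *Let $\tau\sim\rho$ and $\alpha,\beta>0$, and let $T\subseteq M_\rho(\beta)$ satisfy $|T|\ge32K\alpha$. Let $y$ be within $\alpha$ of $g_\tau$, and let $z$ be within $|T|/2$ of $\operatorname{sgn}(D^{\tau\rho})\mathbf 1_T$. Then the set*

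$$
Y:=\{v\in V_\tau:y_v>\alpha\}\cup\{v\in V_\tau:|y_v|\le\alpha,\ z_v<0\}\tag{3}
$$

*has at most $H\beta$ mistakes.*

*Proof.* Let $S:=X_\tau\setminus Y$, and suppose that it is nonempty. For $v\in S$, (S1) gives $y_v>-\alpha$. Since $v\notin Y$, we have $|y_v|\le\alpha$ and $z_v\ge0$. Therefore $g_\tau(v)\le2\alpha$, and the set $T_v:=\{w\in T:D^{\tau\rho}_{vw}>0\}$ has at least $|T|/4$ elements.

Put $\varepsilon=1/(8(K+1))$. Take a maximal subfamily of the sets $T_v$, $v\in S$, in which any two sets differ in at least $\varepsilon|T|$ elements. It has at most $N$ members. So there are $v_0\in S$ and $S'\subseteq S$ such that $|S'|\ge|S|/N$ and $|T_v\triangle T_{v_0}|\le\varepsilon|T|$ for all $v\in S'$.

Positive entries are at least $1$ and negative entries are at least $-K$. Hence, for every $v\in S'$,

$$
D^{\tau\rho}(\{v\},T_{v_0})\ge|T_{v_0}|-(K+1)\varepsilon|T|\ge|T|/8.
$$

Applying (S2) to $S'$ and $T_{v_0}$, we get

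$$
\frac{|S'||T|}{8}\le2K\alpha|S'|+K\beta|T|\le\frac{|S'||T|}{16}+K\beta|T|.
$$

Thus $|S'|\le16K\beta$, and $|S|\le16KN\beta$.

Now let $v\in X_{\bar\tau}\cap Y$. By (S1) we have $y_v<\alpha$, so $|y_v|\le\alpha$ and $z_v<0$. Hence $g_{\bar\tau}(v)\le2\alpha$, and row $v$ of $D^{\bar\tau\rho}=-D^{\tau\rho}$ has at least $|T|/4$ positive entries in $T$. The same argument, with $\bar\tau$ in place of $\tau$, bounds the number of these elements by $16KN\beta$. ∎

We also need to compare the losses at $\sigma$ with those at a known labeling $\varphi$. For $\rho=(j,a',b')$, let

$$
E_\rho(\varphi):=\{w\in V_j:\sigma_w=a',\ \varphi_w=b'\}.
$$

These sets partition the elements on which $\varphi$ and $\sigma$ differ. Expanding the definitions gives

$$
g_\tau=g^\varphi_\tau+\sum_{\rho\sim\tau}D^{\tau\rho}\mathbf 1_{E_\rho(\varphi)}.\tag{4}
$$

#### 5.1.2 The algorithm

We describe a procedure that makes guesses by reading a string of bits. The algorithm runs it on all strings of length $2^{O(d)}\log n$, as given by Claim 4, and collects the outputs. A run is discarded if it exhausts its string or reaches an instruction that cannot be executed.

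For each guess, we say what makes it *correct*. Objects that depend on $\sigma$ serve only for this purpose, and the procedure never computes them. There are two subroutines.

**Sketch$(D,U,p,\eta)$.** Construct the list of Lemma 1 with $\varepsilon=\eta/p$, and guess one of its vectors. The guess is correct for a *target* $W$ if this vector is within $\eta$ of $D\mathbf 1_W$. A correct guess exists whenever $W\subseteq U$ and $|W|\le p$.

**Vote$(\tau,\rho,y,\alpha,U)$.** Guess an integer $h\ge0$ in unary, and put $p=|U|/2^h$. Let $z$ be the output of Sketch$(\operatorname{sgn}(D^{\tau\rho}),U,p,p/4)$, and return the set (3). The guesses are correct for a nonempty target $T\subseteq U$ if $h=\lfloor\log(|U|/|T|)\rfloor$ and the sketch is correct for $T$. For this $h$ we have $|T|\le p<2|T|$. So correct guesses exist, and they give $z$ as required in Lemma 2.

Given sets $Y_\tau$ for some of the moves, we say that they *reject* label $b$ at $v$ if $v\in Y_\tau$ for one of these moves of the form $\tau=(i,a,b)$. We use the constants

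$$
\gamma:=\frac1{2\mu H},\qquad\Lambda:=128K^2,\qquad C:=2\mu\Lambda+1.
$$

The procedure maintains a number $\delta>0$ and a partial labeling $\pi:V\to\Sigma\cup\{*\}$. An element $v$ is *blank* if $\pi_v=*$, and *wrong* if $\pi_v\notin\{\sigma_v,*\}$. For each move $\tau$, the procedure also maintains a power of two $u_\tau$ and a vector $\hat g_\tau$. With correct guesses, the following will hold between phases:

- **(I1)** at most $\delta$ elements are wrong, and at most $C\delta$ are blank;
- **(I2)** $\hat g_\tau$ is within $u_\tau/4$ of $g_\tau$, for every $\tau$.

Initially, $\delta=n$, $\pi$ is any labeling without blanks, $\hat g_\tau=g^\pi_\tau$, and $u_\tau$ is the smallest power of two that is at least $4Kn$. While $C\delta\ge1$, we perform a *phase*, which consists of the three steps below. We then output $\pi$.

**Step 1: coarse estimates.** Fill the blanks of $\pi$ arbitrarily, obtaining a labeling $\varphi$. For all $\tau\sim\rho$, call Sketch$(D^{\tau\rho},U,C\delta,\delta/\mu)$, where $U$ is the set of blank elements in $V_\rho$. The target is $E_\rho(\varphi)\cap U$. Let $\tilde g_\tau$ be $g^\varphi_\tau$ plus the sum of these sketches over $\rho\sim\tau$.

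For $v\in V_i$ and $\rho=(j,a',b')$, define

$$
\begin{aligned}
L_v&:=\{b\in\Sigma:\ \tilde g_{(i,b,c)}(v)\ge-3K\delta\ \text{ for all }c\ne b\},\\
B_\rho&:=\{w\in V_j:\ a',b'\in L_w\}.
\end{aligned}
$$

**Step 2: fine estimates.** Do the following for each move $\tau=(i,a,b)$. Guess a power of two $u'\le u_\tau$, by giving $\log(u_\tau/u')$ in unary. The correct value is obtained by starting from $u'=u_\tau$ and halving $u'$ as long as

$$
m_\tau(u'/2)\ge\Lambda\delta\qquad\text{and}\qquad 8Ku'>\ell_\tau(\gamma\delta).\tag{5}
$$

If $u'=u_\tau$, go to the next move. Otherwise, proceed as follows.

(a) Let $U:=\{v\in V_i:\pi_v\in\{a,*\},\ \hat g_\tau(v)\le3u_\tau/4\}$. For each $\rho\sim\tau$, let $Y_\rho$ be the output of Vote$(\rho,\tau,\tilde g_\rho,2K\delta,U)$. The target is $T:=M_\tau(u')\cap U$.

(b) For each $w\in V$, choose a label $\psi_w\in L_w$. Whenever possible, choose one that the sets $Y_\rho$, $\rho\sim\tau$, do not reject at $w$.

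(c) For each $\rho\sim\tau$, call Sketch$(D^{\tau\rho},B_\rho,\mu Hu',u'/(4\mu))$, with target $E_\rho(\psi)$. Replace $\hat g_\tau$ by $g^\psi_\tau$ plus the sum of these sketches, and replace $u_\tau$ by $u'$.

**Step 3: a new partial labeling.** For each move $\tau$, guess whether $m_\tau(u_\tau/2)<\Lambda\delta$, and define a new set $Y_\tau$ as follows.

- If the inequality holds, call $\tau$ *light*, and let $Y_\tau:=\{v\in V_\tau:\hat g_\tau(v)>u_\tau/4\}$.
- Otherwise, call $\tau$ *heavy*, and guess $\rho\sim\tau$ with $m_\rho(\gamma\delta)=\ell_\tau(\gamma\delta)$. Let $Y_\tau$ be the output of Vote$(\tau,\rho,\hat g_\tau,u_\tau/4,B_\rho)$, with target $M_\rho(\gamma\delta)$.

If these sets reject all labels but one at $v$, let $\pi_v$ be the remaining label. Otherwise let $\pi_v=*$. Finally, replace $\delta$ by $\delta/2$.

#### 5.1.3 Correctness

We show by induction that correct guesses exist and preserve (I1) and (I2). Initially (I1) is trivial, and (I2) follows from (4). Consider a phase that starts with both properties and in which all guesses are correct.

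**Claim 1.** *In Step 1, every $\tilde g_\tau$ is within $2K\delta$ of $g_\tau$. Moreover, $\sigma_v\in L_v$ for every $v$, and for all $\rho\sim\tau$,*

$$
M_\rho(\gamma\delta)\subseteq B_\rho,\qquad|B_\rho|\le\mu\,\ell_\tau(5K\delta).\tag{6}
$$

*Proof.* By (I1), each target has at most $C\delta$ elements, so correct sketches exist. Their errors add up to at most $\delta$. The only terms of (4) that they ignore come from wrong elements, and these contribute at most $K\delta$. This proves the first assertion.

Let $r_v(b):=F(\sigma)-F(\sigma[v\leftarrow b])$. Then $r_v\ge0$ by (S1), $r_v(\sigma_v)=0$, and $g_{(i,b,c)}(v)=r_v(c)-r_v(b)$. It follows that

$$
r_v(b)\le K\delta\ \Longrightarrow\ b\in L_v\ \Longrightarrow\ r_v(b)\le5K\delta,
$$

where the second implication uses $c=\sigma_v$ if $b\neq\sigma_v$. The first implication gives $\sigma_v\in L_v$ and the inclusion in (6).

Now let $\rho=(j,a',b')$, $w\in B_\rho$, and $c=\sigma_w$. If $c\in\{a',b'\}$, then $w$ is in $M_\rho(5K\delta)$ or in $M_{\bar\rho}(5K\delta)$. Otherwise,

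$$
0\neq D^{\tau\rho}=D^{\tau(j,c,b')}-D^{\tau(j,c,a')},
$$

so one of the two matrices on the right is nonzero. In every case, $w\in M_{\rho'}(5K\delta)$ for some $\rho'\sim\tau$. This gives the inequality in (6). ∎

By (S1), $m_\tau(\alpha)=0$ for $\alpha<1$. So the halving in (5) stops with $u'\ge1$. If $u'<u_\tau$, the last halving shows that

$$
m_\tau(u')\ge\Lambda\delta,\qquad u'\ge\max\Big\{1,\frac{\ell_\tau(\gamma\delta)}{16K}\Big\}.\tag{7}
$$

**Claim 2.** *Step 2 preserves (I2). Moreover, the sets in part (a) satisfy*

$$
|T|\ge m_\tau(u')/2,\qquad|U|\le(C+2)\,m_\tau(u_\tau).\tag{8}
$$

*Proof.* Assume $u'\le u_\tau/2$, since otherwise nothing changes. By (I2), every element of $M_\tau(u')$ that is not wrong lies in $U$. Also, every element of $U$ is wrong, blank, or in $M_\tau(u_\tau)$. Thus $|T|\ge m_\tau(u')-\delta$ and $|U|\le m_\tau(u_\tau)+(C+1)\delta$. Together with (7), these bounds give (8).

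In particular, $|T|\ge\Lambda\delta/2=32K\cdot2K\delta$. We apply Lemma 2 with $\tau$ and $\rho$ exchanged, $\alpha=2K\delta$, and $\beta=u'$. It shows that each $Y_\rho$ has at most $Hu'$ mistakes.

Suppose that $w\in V_j$ is not a mistake of any $Y_\rho$. Then $\sigma_w$ is not rejected at $w$, while every $b'$ with $(j,\sigma_w,b')\sim\tau$ is rejected. Since $\sigma_w\in L_w$, the chosen label $\psi_w$ is not rejected. Therefore $w$ lies in no $E_\rho(\psi)$ with $\rho\sim\tau$.

It follows that $|E_\rho(\psi)|\le\mu Hu'$ for every $\rho\sim\tau$. We also have $E_\rho(\psi)\subseteq B_\rho$, because $\sigma_w,\psi_w\in L_w$ for all $w$. Hence correct sketches exist in part (c). By (4), the new $\hat g_\tau$ is within $u'/4$ of $g_\tau$. ∎

**Claim 3.** *The partial labeling constructed in Step 3 has at most $\delta/2$ wrong elements and at most $C\delta/2$ blank elements.*

*Proof.* Condition (5) fails at the current value of $u_\tau$. So, if $\tau$ is heavy, then

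$$
\ell_\tau(\gamma\delta)\ge8Ku_\tau=32K\cdot u_\tau/4.
$$

In particular, the move $\rho$ exists and the target is nonempty. By (6), the target is contained in $B_\rho$. Lemma 2 then shows that $Y_\tau$ has at most $H\gamma\delta$ mistakes. Let $\Omega$ be the set of all mistakes of heavy moves, so that $|\Omega|\le\mu H\gamma\delta=\delta/2$.

If $\tau$ is light and $v\in Y_\tau$, then $g_\tau(v)>0$ by (I2), and so $v\notin X_{\bar\tau}$ by (S1). Thus a light move never rejects $\sigma_v$ at $v$. For $v\notin\Omega$, no heavy move does so either. Hence all wrong elements lie in $\Omega$.

Let $v\in V_i\setminus\Omega$ be blank. Then some $b\ne\sigma_v$ is not rejected at $v$, so $v\in X_\tau\setminus Y_\tau$ for $\tau=(i,\sigma_v,b)$. Since $v\notin\Omega$, this move is light, and (I2) gives $v\in M_\tau(u_\tau/2)$. Each light move accounts for fewer than $\Lambda\delta$ such elements. The number of blank elements is therefore at most $\delta/2+\mu\Lambda\delta=C\delta/2$. ∎

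This completes the induction. When the procedure stops we have $C\delta<1$, so (I1) gives $\pi=\sigma$.

#### 5.1.4 Running time

There are $O(\log n)$ phases, each with $O(1)$ calls to the subroutines. Since $H=2^{O(d)}$, every application of Lemma 1 has $1/\varepsilon\le 2^{O(d)}$. We can thus use a common bound $q=2^{O(d)}$.

**Claim 4.** *A run with correct guesses reads at most $2^{O(d)}\log n$ bits.*

*Proof.* A call to Sketch reads $O(q\log(2+|U|/p))$ bits. A call to Vote with target $T$ reads $O(q\log(2+|U|/|T|))$ bits.

Step 1 reads $O(q)$ bits per phase, since $|U|\le p$ there. The guesses of $u'$ take $O(\log n)$ bits in total, because each $u_\tau$ starts at $O(n)$, never increases, and stays at least one. Apart from its votes, Step 3 reads $O(1)$ bits per phase.

By (8), one execution of Step 2(a) reads

$$
O\Big(q+q\log\frac{m_\tau(u_\tau)}{m_\tau(u')}\Big)
$$

bits. For a fixed $\tau$, the value $u'$ of one execution is the value $u_\tau$ of the next. All the numbers $m_\tau(\cdot)$ involved lie in $[1,n]$. So the logarithms telescope, and their sum over all phases is at most $\log n$.

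For Step 2(c) and the votes of Step 3, define

$$
R_\tau(\delta):=\frac{1+\ell_\tau(5K\delta)}{1+\ell_\tau(\gamma\delta)}\ge1.
$$

In Step 2(c), (6) and (7) give $|B_\rho|/(\mu Hu')=O(R_\tau(\delta))$. In Step 3, the target has size $\ell_\tau(\gamma\delta)\ge1$, and (6) gives $|B_\rho|/\ell_\tau(\gamma\delta)=O(R_\tau(\delta))$. So each of these calls reads $O(q+q\log R_\tau(\delta))$ bits.

Let $h_0:=\lceil\log(5K/\gamma)\rceil=O(d)$, and put $a_i:=\log\big(1+\ell_\tau(5Kn/2^i)\big)$ for $i\ge0$. This sequence is nonnegative and nonincreasing. In the phase with $\delta=n/2^i$, we have $\log R_\tau(\delta)\le a_i-a_{i+h_0}$. The sum over all phases is therefore at most

$$
a_0+\dots+a_{h_0-1}\le h_0\log(n+1).
$$

In total, the run reads $O(qh_0\log n)=2^{O(d)}\log n$ bits. ∎

The bound in Claim 4 does not depend on $\sigma$. Hence every stable labeling is output on one of the $n^{2^{O(d)}}$ strings.

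Each run applies Lemma 1 $O(\log n)$ times and performs polynomially many other operations. All numbers have polynomial size, because each estimate is a loss vector plus at most $\mu$ sketches. This proves Theorem 3. ∎

### 5.2 Consequences

*Proof of Theorem 1.* Apply Theorem 3 to each instance given by Proposition 4. The data of these instances are integers of magnitude $O(n)$, so each application takes time polynomial in $n$ alone. Evaluate the objective of Problem FQ at all labelings obtained, and return the best one. ∎

*Proof of Theorem 2 and Corollary 1.* If $\mathcal M$ is not proper, Proposition 3 gives NP-hardness. Otherwise, $\mathcal M$ omits some $p\times p'$ matrix $A_0$.

Suppose that $A\in\mathcal M$ has $p+p'$ shattered columns. On the first $p'$ of them, every binary vector appears in at least $2^p\ge p$ rows. So $A$ contains $A_0$ up to a permutation of rows, a contradiction. The same argument applies to the transpose. Hence all matrices in $\mathcal M$ have VC dimension less than $p+p'$.

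By Proposition 5 and Theorem 3, $P$-matrix approximation can be solved in polynomial time on $\mathcal M$, for every fixed $P$. The formulations in Section 4 give Theorem 2 and the first three parts of Corollary 1. For the last part, we apply Theorem 1 with $Q^{1,2}=\pm(2A-J)$. ∎

## 6 Comparison with known tractability results

Section 6 of [8] lists five tractable classes of binary polynomial optimization, and that paper adds a sixth:

- **C1.** The objective is supermodular.
- **C2.** The hypergraph of the monomials is $\beta$-acyclic.
- **C3.** This hypergraph is a cycle.
- **C4.** It has logarithmic primal treewidth.
- **C5.** It has logarithmic incidence treewidth.
- **C6.** The objective is factorized, with $s$ and $|\mathcal I|$ fixed.

Class C6 contains the bipartite quadratic problems of fixed rank [19]. To separate Theorem 1 from these classes, let $A$ be the incidence matrix of a projective plane with $n$ points, and let $Q=2A-J$. Consider the objective $x^{\mathsf T}Qy$ plus arbitrary linear terms.

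**Fact 1.** *The matrix $Q$ is $(1,2)$-simple.*

**Fact 2.** *For large $n$, this objective lies in none of C1–C6, even after complementing variables.*

*Proof of Fact 1.* Three shattered points would give two distinct lines through two points. The same argument applies with points and lines exchanged. ∎

*Proof of Fact 2.* Some $2\times2$ submatrix of $Q$ has exactly one negative entry. Complementing a variable negates a row or a column, and preserves the parity of this count. This excludes C1.

The hypergraph is $K_{n,n}$. It contains cycles, is not a cycle, and has primal and incidence treewidth at least $n$. This excludes C2–C5.

The matrix $AA^{\mathsf T}$ is $J$ plus a positive multiple of the identity, so $Q$ has rank at least $n-1$. A factorized objective is multilinear, and thus determined by its values at binary points. Its Hessian has rank at most $s|\mathcal I|$. So $s|\mathcal I|\ge n-1$, which excludes C6. ∎

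**Matrix factorization.** For fixed $t$ and arbitrary binary input, approximation schemes are known for the Boolean and GF(2) problems [4, 12]. Exact algorithms are known when the optimal error is small [6, 13], and when the input has fixed rank [8]. Theorem 2 restricts neither the error nor the rank. We are not aware of an earlier exact polynomial algorithm in bounded VC dimension, even for $t=1$.

**Related techniques.** Estimating the influence on each variable from a guessed sample goes back to approximation schemes for dense problems [2]. Karpinski and Schudy [18] combine it with fixing the variables whose best value is clear, and obtain an approximation scheme for the Gale–Berlekamp game. The idea that stability under joint flips limits the number of almost indifferent variables appears in physics in the Coulomb gap argument [10].

The closest structural result that we know is in [22]. It shows that, in every proper hereditary class, the all-one submatrices can be covered by polynomially many dense submatrices. Theorem 3 instead lists exact candidate solutions, and this rests on Lemma 2 and on the telescoping in Claim 4.

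## References

1. N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35, 2006.
2. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58, 1999.
3. P. Assouad. Densité et dimension. *Ann. Inst. Fourier* 33, 1983.
4. F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.
5. G. M. Benedek, A. Itai. Learnability with respect to fixed distributions. *Theor. Comput. Sci.* 86, 1991.
6. K. Bringmann, P. Kolev, D. P. Woodruff. Approximation algorithms for $\ell_0$-low rank approximation. *NIPS*, 2017.
7. C. Dan, K. A. Hansen, H. Jiang, L. Wang, Y. Zhou. Low rank approximation of binary matrices: column subset selection and generalizations. arXiv:1511.01699.
8. A. Del Pia. Factorized binary polynomial optimization. arXiv:2407.03936, 2024.
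9. H. Edelsbrunner, J. O'Rourke, R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.* 15, 1986.
10. A. L. Efros, B. I. Shklovskii. Coulomb gap and low temperature conductivity of disordered systems. *J. Phys. C* 8, 1975.
11. U. Feige. NP-hardness of hypercube 2-segmentation. arXiv:1411.0821, 2014.
12. F. V. Fomin, P. A. Golovach, D. Lokshtanov, F. Panolan, S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. *ACM Trans. Algorithms* 16, 2020.
13. F. V. Fomin, P. A. Golovach, F. Panolan. Parameterized low-rank binary matrix approximation. arXiv:1803.06102.
14. M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1, 1976.
15. N. Gillis, S. A. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.* 43, 2018.
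16. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.
17. M. Hladík, M. Černý, M. Rada. A new polynomially solvable class of quadratic optimization problems with box constraints. *Optim. Lett.* 15, 2021.
18. M. Karpinski, W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*, 2009.
19. A. P. Punnen, P. Sripratak, D. Karapetyan. The bipartite unconstrained 0–1 quadratic programming problem: polynomially solvable cases. *Discrete Appl. Math.* 193, 2015.
20. R. M. Roth, K. Viswanathan. On the hardness of decoding the Gale–Berlekamp code. *IEEE Trans. Inf. Theory* 54, 2008.
21. V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.
22. *Clique aggregation in hereditary graph classes.* arXiv:2612.27179, 2026.
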